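# Semi-Dual Unbalanced Optimal Transport in Minty Coordinates: Optimal Statistical Rates and Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the empirical semi-dual estimator of unbalanced quadratic transport potentials over an arbitrary class of convex functions. For a strongly convex class that contains the true potential and has metric entropy of order $u^{-\alpha}$, $\alpha<2$, Vacher and Vialard obtained the rate $n^{-2/(2+\alpha)}$. We prove an oracle inequality that needs no densities, no smoothness and no strong convexity of the potentials. In their setting it gives the rate
$$n^{-\frac{2(D-\alpha)}{2D+\alpha D-4\alpha}},$$
where $D$ is a Sobolev dimension of the target measure alone. Every measure admits $D=\infty$, which is the earlier rate, and every finite $D$ gives a strictly better exponent. For general classes, this exponent was known only up to logarithms, for balanced transport with smooth potentials and strongly convex approximants. We prove matching lower bounds for all $D\in[d,\infty]$ in dimension $d\ge3$. Finally, we show that variable metric descent converges exponentially in the unbalanced case for smooth strongly convex potentials, which answers a question of Vacher and Vialard.

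## 1. Introduction

Unbalanced optimal transport (UOT) compares two positive measures by moving part of their mass and paying an entropy penalty to create or destroy the rest. For the quadratic cost, one convex potential encodes both effects, and it minimizes the *semi-dual* functional. When the measures are known through $n$ samples, a natural estimator minimizes the empirical semi-dual over a class $C$ of candidates.

Vacher & Vialard (2023, Theorem 3.3) analyzed this estimator when the measures have continuous densities, the candidates are uniformly strongly convex, and $C$ contains the true potential. If the metric entropy of $C$ at scale $u$ is $O(u^{-\alpha})$ with $\alpha<2$, their squared error is $O(n^{-2/(2+\alpha)})$. Their candidates need not be smooth.

The faster rates proved elsewhere use curvature bounds from both sides. In the balanced case, Divol et al. (2022, Theorem 2) reach the exponent displayed in the abstract, up to logarithms. They assume smooth potentials, approximation by strongly convex candidates, and a local entropy condition for both marginals. Ding et al. (2024) relax tail and convexity assumptions in that setting. In the unbalanced case, Ponnoprat et al. (2026) reach the Hölder exponent of Hütter & Rigollet (2021) with a kernel plug-in estimator. They assume Kullback–Leibler penalties, two regular densities on a cube, and a smooth, strongly convex potential.

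In this article we show that the faster exponent needs neither curvature bound. We compare potentials through their Moreau envelopes, evaluated at $x+y$ for $(x,y)$ in the support of the optimal plan. In these coordinates the semi-dual controls a Sobolev norm of a single function with Lipschitz gradient. A Hopf–Lax transform then transfers this control to the empirical problem, using the entropy of the functions and not that of their gradients. This gives an oracle inequality for arbitrary compactly supported measures, with the improved exponent as a corollary. We then prove that the exponent is optimal. In particular, $2/(2+\alpha)$ cannot be improved without some geometric condition on the measures. Last, we settle the exponential convergence of the unbalanced descent scheme.

**Assumptions and notations** The measures $\mu,\nu$ are finite, positive, nonzero and supported in the closed ball $B_R\subset\mathbb R^d$. Their masses $|\mu|,|\nu|$ are known. We write $q=|\cdot|^2/2$, $\langle f,\rho\rangle=\int f\,d\rho$ and
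$$\|f\|_\rho^2=\langle |f|^2,\rho\rangle,\qquad \|f\|_{1,\rho}^2=\|f\|_\rho^2+\|\nabla f\|_\rho^2 .$$
A measure $\rho$ satisfies a Poincaré inequality with constant $P$ if $\min_c\|f-c\|_\rho^2\le P\|\nabla f\|_\rho^2$ for all $f\in C^1(\mathbb R^d)$. For measures of equal mass, $W_2^2$ is the least integral of the squared distance over couplings. The Legendre transform of $z$ is $z^*$, and $M$-smooth means having an $M$-Lipschitz gradient. The Bregman divergence of a functional $F$ is $\Delta_F$. Constants in $\lesssim$ and $\asymp$ never depend on $n\ge2$.

## 2. The Semi-dual in Minty Coordinates

### 2.1. Semi-dual formulation

Let $\psi=\phi^*$ be the conjugate of the entropy function. We assume that $\psi$ is finite and differentiable on $\mathbb R$ with $\psi'>0$, and we consider two cases.

- **(U)** $\psi$ is strongly convex on compact sets. An example is $\psi(t)=e^t-1$, the Kullback–Leibler penalty.
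- **(B)** $\psi(t)=t$ and $|\mu|=|\nu|$, which is balanced transport.

The semi-dual is
$$J(z)=\langle\psi(z-q),\mu\rangle+\langle\psi(z^*-q),\nu\rangle .$$
Fix $K>0$ and let $\mathcal K$ be the set of convex functions $z:\mathbb R^d\to\mathbb R$ with $z\le K$ and $z^*\le K$ on $B_{2R}$. For $z\in\mathcal K$, Young's inequality gives $z,z^*\ge-K$ everywhere. Hence the subgradients of $z$ and $z^*$ at points of $B_R$ have norm at most $L:=2K/R$. The classes of Vacher & Vialard (2023) lie in $\mathcal K$ for some $K$, by their Lemma 8.1.

**Definition 2.1.** A function $z_0\in\mathcal K$ is an *optimal potential* if there is a measure $\gamma$, concentrated on the graph of $\partial z_0$, with marginals $a\mu$ and $b\nu$, where $a=\psi'(z_0-q)$ and $b=\psi'(z_0^*-q)$.

This is the usual optimality condition. The dual problem minimizes $\langle\psi(u-q),\mu\rangle+\langle\psi(v-q),\nu\rangle$ over continuous pairs with $u(x)+v(y)\ge x\cdot y$ on the supports. The pair $(z_0,z_0^*)$ solves it if and only if it minimizes the linearization $\langle u,a\mu\rangle+\langle v,b\nu\rangle$. By Kantorovich duality, this is equivalent to the existence of $\gamma$. Any dual solution $(u,v)$ yields an optimal potential, for $c$ and $K$ large, by setting $z_0(x)=\max\{\sup_{y\in\operatorname{supp}\nu}(x\cdot y-v(y)),\,q(x)-c\}$.

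We assume that an optimal potential exists, fix $(z_0,\gamma)$, and put $\mathcal E(z)=J(z)-J(z_0)$. On $B_R$, the weights $a,b$ lie between positive constants depending only on $R,K,\psi$.

### 2.2. Stability estimates

The Moreau envelope of $z$ is $e_z(w)=\min_p\{z(p)+q(w-p)\}$, and the minimizer is $\operatorname{prox}_z(w)$. We use three classical facts: $\nabla e_z=\mathrm{id}-\operatorname{prox}_z$, $e_z+e_{z^*}=q$, and $2\operatorname{prox}_z-\mathrm{id}$ is nonexpansive (Moreau, 1965; Minty, 1962). Set
$$k_z=e_z-e_{z_0},\qquad m=\big((x,y)\mapsto x+y\big)_\#\gamma .$$

**Proposition 2.2.** *Let $z,z'\in\mathcal K$.*

*(a) The map $\nabla k_z$ is $1$-Lipschitz, $-K\le e_z\le K+q$, and $|\nabla e_z(w)|\le|w|+2\sqrt K$. For all $r>0$,*
$$\|e_z-e_{z'}\|_{L^\infty(B_r)}\le\|z-z'\|_{L^\infty(B_{2r+2\sqrt K})}.$$

*(b) Let $x,y\in B_R$ with $y\in\partial z_0(x)$, and let $w=x+y$. Then $\nabla k_z(w)=x-\operatorname{prox}_z(w)$, and both numbers*
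$$(z-z_0)(x)-k_z(w),\qquad (z^*-z_0^*)(y)+k_z(w)$$
*lie between $\frac12|\nabla k_z(w)|^2$ and $(L+R)|\nabla k_z(w)|$.*

All proofs are in Sec. 7. Parametrizing a monotone graph by $x+y$ is due to Minty (1962), and it was used in transport by McCann et al. (2012) and Carlier et al. (2022). The sum of the two lower bounds in (b) is the sharpened Fenchel–Young inequality of Carlier (2023). We need the two halves separately, because they will be integrated against different samples.

Our loss is
$$\mathcal L(z)=\|z-z_0\|_\mu^2+\|z^*-z_0^*\|_\nu^2+\int|\operatorname{prox}_z(x+y)-x|^2\,d\gamma .$$
In case (B) we minimize it over constants added to $z$. Its last term equals $\|\nabla k_z\|_m^2$ and makes sense even when $\gamma$ is not induced by a map. One curvature bound turns it into an error on maps.

**Corollary 2.3.** *For $z\in\mathcal K$ we have $\|\nabla k_z\|_m^2\le\mathcal E(z)$. If $z$ is $\lambda$-strongly convex, then*
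$$\int|\nabla z^*(y)-x|^2\,d\gamma\le(1+1/\lambda)^2\|\nabla k_z\|_m^2 .$$
*If $z$ is $M$-smooth, then $\int|\nabla z(x)-y|^2d\gamma\le(1+M)^2\|\nabla k_z\|_m^2$.*

Vacher & Vialard (2023) use the loss
$$d_\phi^\lambda(z,z_0)^2=\tfrac\lambda2\|\nabla z^*-\nabla z_0^*\|_{b\nu}^2+\tfrac I2\big(\|z-z_0\|_\mu^2+\|z^*-z_0^*\|_\nu^2\big),$$
where $I$ is a local strong convexity constant of $\psi$. In their setting $z$ is $\lambda$-strongly convex and $\nu$ has a density, so $d_\phi^\lambda(z,z_0)^2\lesssim\mathcal L(z)$.

## 3. Statistical Rates

We observe two independent i.i.d. samples, $X_1,\dots,X_n$ from $\mu/|\mu|$ and $Y_1,\dots,Y_n$ from $\nu/|\nu|$. Let $\hat J$ be the semi-dual of $\hat\mu=\frac{|\mu|}n\sum_i\delta_{X_i}$ and $\hat\nu=\frac{|\nu|}n\sum_i\delta_{Y_i}$. Given a nonempty set $C\subset\mathcal K$ and a tolerance $\eta\ge0$, the estimator is any measurable $\hat z\in C$ with
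$$\hat J(\hat z)\le\inf_C\hat J+\eta .$$
The set $C$ need not be convex or contain $z_0$. Put $R_0=2R+L$ and $R_1=3R_0+4\sqrt K$.

**Definition 3.1.** For $j\ge0$, the $j$-th *entropy number* of a set is the infimum of the radii for which $2^{2^j}$ balls cover it. We denote by

- $\varepsilon_j$ the entropy numbers of $\{e_z:z\in C\}$ in $L^\infty(B_{R_1})$;
- $s_j(\rho)$ those of $\{f\in C^1(\mathbb R^d):\|f\|_{1,\rho}\le1\}$ in $L^2(\rho)$.

The class $C$ has *entropy exponent* $\alpha\in(0,\infty)$ if $\varepsilon_j\le A2^{-j/\alpha}$ for some $A$ and all $j$. The measure $\rho$ has *Sobolev dimension at most* $D\in(0,\infty]$ if $s_j(\rho)\le A2^{-j/D}$ for some $A$ and all $j$.

By Proposition 2.2(a), a metric entropy bound $O(u^{-\alpha})$ for $C$ in the supremum norm on a large enough ball implies entropy exponent $\alpha$. One may always take $\alpha\le d/2$, since bounded sets of $C^{1,1}(B_{R_1})$ have metric entropy $O(u^{-d/2})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1).

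Every measure has $s_j\le1$, so $D=\infty$ is no assumption. A density bounded above and below on a bounded Lipschitz domain $\Omega$ has $D=d$. Indeed, the unit ball of $H^1(\Omega)$ is covered in $L^2(\Omega)$ by $2^N$ balls of radius $O(N^{-1/d})$ (Birman & Solomyak, 1967, after extension to a cube).

With $j_n=\lfloor\log_2n\rfloor$, define
$$r_n(\rho)=\min_{0\le\ell\le j_n}\Big\{\frac1n\Big(1+\sum_{j<\ell}2^{j/2}s_j(\rho)\Big)^2+\frac1n\sum_{j<\ell}2^j\varepsilon_j+\frac1{\sqrt n}\sum_{j=\ell}^{j_n}2^{j/2}\varepsilon_j\Big\}.\tag{1}$$
For $\alpha\le D/2$, define
$$\mathcal R_n(\alpha,D)=\begin{cases}1/n& D<2,\\ (\log n)^2/n& D=2,\\ n^{-\beta(\alpha,D)}& D>2,\ \alpha<2,\\ n^{-1/2}\log n&\alpha=2,\ D>4,\\ n^{-1/\alpha}&\alpha>2\ \text{ or }\ (\alpha,D)=(2,4),\end{cases}$$
where
$$\beta(\alpha,D)=\frac{2(D-\alpha)}{2D+\alpha D-4\alpha},\qquad\beta(\alpha,\infty)=\frac2{2+\alpha}.$$

**Theorem 3.2.** *Let $\rho$ be any positive measure on $B_{R_0}$ with the same mass as $\gamma$. In case (B), assume that $\rho$ satisfies a Poincaré inequality. Then*
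$$\mathbb E\,\mathcal L(\hat z)\lesssim\inf_{C}\mathcal E+\eta+W_2^2(m,\rho)+r_n(\rho).\tag{2}$$
*The constant depends only on $R,K,\psi$, an upper bound on the masses and, in case (B), the Poincaré constant.*

*If $C$ has entropy exponent $\alpha$ and $\rho$ has Sobolev dimension at most $D$, with $\alpha\le D/2$, then $r_n(\rho)\lesssim\mathcal R_n(\alpha,D)$, with a constant depending only on $A,\alpha,D$.*

The estimator does not use $\rho$, so it adapts to the best choice. In case (U), taking $\rho=m$ and $D=\infty$ gives the rate $n^{-2/(2+\alpha)}$ for arbitrary measures and merely convex candidates. The next statement is the direct improvement of Theorem 3.3 of Vacher & Vialard (2023).

**Corollary 3.3 (One curvature bound).** *Let $C\subset\mathcal K$ consist of $\lambda$-strongly convex functions and have entropy exponent $\alpha$. Let $\nu$ have Sobolev dimension at most $D$, with $\alpha\le D/2$. In case (B), let $\nu$ satisfy a Poincaré inequality. Then*
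$$\mathbb E\Big[\mathcal L(\hat z)+\int|\nabla\hat z^*(y)-x|^2d\gamma\Big]\lesssim\inf_C\mathcal E+\eta+\mathcal R_n(\alpha,D).$$
*In particular, this bounds $\mathbb E\,d_\phi^\lambda(\hat z,z_0)^2$ when $\nu$ has a density. If the candidates are instead $M$-smooth, the same bound holds with the hypotheses placed on $\mu$ and with $|\nabla\hat z(x)-y|^2$ in the integral.*

No regularity is required of the other marginal or of $z_0$. For $\alpha<2$ and $2<D<\infty$, the gain in the exponent is
$$\beta(\alpha,D)-\frac2{2+\alpha}=\frac{2\alpha(2-\alpha)}{(2+\alpha)(2D+\alpha D-4\alpha)}>0 .$$
Table 1 includes the two applications made by Vacher and Vialard, their Corollary 3.4 and Proposition 5.3.

| Strongly convex class | Vacher & Vialard (2023) | Corollary 3.3 |
|---|---|---|
| exponent $\alpha<2$, $d\ge3$ | $n^{-2/(2+\alpha)}$ | $n^{-2(d-\alpha)/(2d+\alpha d-4\alpha)}$ |
| $C^{k+2}$ ball, $3\le d<2k+4$ | $n^{-(2k+4)/(2k+4+d)}$ | $n^{-(2k+2)/(2k+d)}$ |
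| nonsmooth, $d=1$ | $n^{-4/5}$ | $n^{-1}$ |
| nonsmooth, $d=2$ | $n^{-2/3}$ | $n^{-1}(\log n)^2$ |
| nonsmooth, $d=3$ | $n^{-4/7}$ | $n^{-2/3}$ |
| nonsmooth, $d=4$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

*Table 1. Rates for the same estimator and loss, when $z_0\in C$ and $\nu$ has a density bounded above and below on a bounded Lipschitz domain.*

Two differences in scope should be noted. We measure entropy in the supremum norm, as do the first half of their theorem and both of their applications, whereas the second half of their theorem is stated with $L^2$ covering numbers. Also, Divol et al. (2022), to whom the formula for $\beta$ is due, allow unbounded supports and nonconvex candidates, which we do not.

The improved exponent also holds in situations with no curvature bound at all.

**Corollary 3.4 (No curvature bound).** *Assume (U). Let $\nu$ be a finite sum of measures, each with a density bounded above and below on a bounded Lipschitz domain on which $\nabla z_0^*$ is Lipschitz. If $C\subset\mathcal K$ has entropy exponent $\alpha\le d/2$, then*
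$$\mathbb E\,\mathcal L(\hat z)\lesssim\inf_C\mathcal E+\eta+\mathcal R_n(\alpha,d).$$

Here $\nabla z_0^*$ may jump between the domains and collapse sets of positive measure, and the supports may be disconnected. The choice $C=\mathcal K$ is allowed and gives $n^{-2/d}$ for all $d\ge3$.

## 4. Matching Lower Bounds

Lower bounds for Hölder classes and densities bounded below were proved by Hütter & Rigollet (2021) and Ponnoprat et al. (2026). They correspond to $D=d$. The next result covers every larger Sobolev dimension.

**Theorem 4.1.** *Let $d\ge2$, $D\in[d,\infty]$ with $D>2$, and $0<\alpha\le d/2$. Assume that $\psi$ is $C^2$. There are constants $R,K,A$ and a class $C\subset\mathcal K$ of $\frac12$-strongly convex, $2$-smooth functions, with metric entropy at most $Au^{-\alpha}$ for the supremum distance on $\mathbb R^d$, such that the following holds. Let $\mathcal P$ be the set of triples $(\mu,\nu,z_0)$ for which:*

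- *$z_0\in C$ is an optimal potential for $(\mu,\nu)$;*
- *$\mu,\nu$ have masses in $[1/A,A]$ and positive continuous densities bounded by $A$ on $B_R$;*
- *$s_j(\nu)\le A2^{-j/D}$ for all $j$, and $\nu$ has Poincaré constant at most $A$.*

*Then, with the infimum over all estimators based on the samples and the masses,*
$$\inf_{\hat T}\sup_{\mathcal P}\mathbb E\|\hat T-\nabla z_0^*\|_\nu^2\gtrsim\begin{cases}n^{-\beta(\alpha,D)}&\alpha<2,\\ n^{-1/\alpha}&\alpha\ge2.\end{cases}$$

Together with Corollary 3.3, this determines the minimax risk over $\mathcal P$ up to constants in both cases (U) and (B). The only exception is $\alpha=2$, $D>4$, where a factor $\log n$ remains. The case $D=\infty$ shows that the exponent $2/(2+\alpha)$ is optimal under the original assumptions, even if one adds smoothness and a Poincaré inequality. The construction surrounds many small balls by shells of low density, and the depth of the shells determines $D$.

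## 5. An Exponentially Convergent Algorithm

Vacher & Vialard (2023) minimize $J$ by variable metric descent. They prove an $O(1/t)$ rate after $t$ steps in general, and an exponential rate for balanced transport with smooth strongly convex candidates. They ask whether the unbalanced Bregman divergence $\Delta_J(f,g)$ has a matching lower bound in terms of $f-g$, and whether convergence can be exponential. Both answers are positive for the same candidates.

For strongly convex $g$, their Proposition 2.3 gives the differential
$$DJ(g)=\psi'(g-q)\mu-(\nabla g^*)_\#\big(\psi'(g^*-q)\nu\big).$$
Put $\|h\|_g^2=\|h\|_\mu^2+\|h\|^2_{1,(\nabla g^*)_\#\nu}$. This is their metric, up to weights bounded above and below.

**Theorem 5.1.** *Assume (U) with $\psi\in C^2$. Let $C\subset\mathcal K$ be a convex set of $\lambda$-strongly convex, $M$-smooth functions, closed under locally uniform convergence. There are $0<c_1\le c_2$, depending only on $R,K,\psi,\lambda,M$, such that*
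$$\tfrac{c_1}2\|f-g\|_g^2\le\Delta_J(f,g)\le\tfrac{c_2}2\|f-g\|_g^2\qquad(f,g\in C).\tag{3}$$
*For $f_0\in C$, the iterates*
$$f_{t+1}\in\operatorname*{arg\,min}_{f\in C}\ \langle f-f_t,DJ(f_t)\rangle+\tfrac{c_2}2\|f-f_t\|_{f_t}^2$$
*exist and satisfy $J(f_t)-\inf_CJ\le(1-c_1/c_2)^t\,(J(f_0)-\inf_CJ)$.*

The new point is the lower bound in (3). Passing from (3) to convergence is their Theorem 9.2, which adapts Karimi et al. (2016). The constants do not depend on the measures. Hence $O(\log n)$ iterations on $\hat J$ reach $\eta=1/n$, which suffices for every rate in Sec. 3.

## 6. Conclusion

In Minty coordinates, the semi-dual controls a Sobolev norm without any curvature assumption. Its statistical behavior is then governed by the entropy of the class and the Sobolev dimension of one measure, and the resulting exponents are optimal throughout the range of Theorem 4.1. We have not determined the sharp logarithmic factors at $D=2$ or at $\alpha=2$, $D>4$. Unbounded supports and other costs also remain to be treated.

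## 7. Proofs

### 7.1. Proposition 2.2

*Proof.* (a) The identity
$$\nabla k_z=\tfrac12(2\operatorname{prox}_{z_0}-\mathrm{id})-\tfrac12(2\operatorname{prox}_z-\mathrm{id})$$
shows that $\nabla k_z$ is $1$-Lipschitz. With $p=\operatorname{prox}_z(w)$,
$$-K+q(w-p)\le e_z(w)\le z(0)+q(w)\le K+q(w).$$
This bounds $e_z$ and gives $|w-p|\le|w|+2\sqrt K$, hence $|p|\le2|w|+2\sqrt K$. Finally $e_{z'}(w)-e_z(w)\le z'(p)-z(p)$, and we may exchange $z$ and $z'$.

(b) Since $y\in\partial z_0(x)$, we have $\operatorname{prox}_{z_0}(w)=x$ and $e_{z_0}(w)=z_0(x)+q(y)$. Thus $\nabla k_z(w)=x-p$ and
$$(z-z_0)(x)-k_z(w)=[z(x)+q(w-x)]-[z(p)+q(w-p)].$$
The function $z+q(w-\cdot)$ is $1$-strongly convex with minimizer $p$, which gives the lower bound. The upper bound follows from $z(x)-z(p)\le L|x-p|$ and $q(y)-q(y+x-p)\le R|x-p|$. For the second number, apply the same argument to $z^*,z_0^*$, using $x\in\partial z_0^*(y)$ and $e_{z^*}-e_{z_0^*}=-k_z$. □

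### 7.2. Corollary 2.3

*Proof.* By convexity of $\psi$ and Proposition 2.2(b),
$$\mathcal E(z)\ge\int\big[(z-z_0)(x)+(z^*-z_0^*)(y)\big]d\gamma\ge\|\nabla k_z\|_m^2 .$$
Let $p=\operatorname{prox}_z(x+y)$, so that $x+y-p\in\partial z(p)$. If $z$ is $\lambda$-strongly convex, then $\nabla z^*$ is $1/\lambda$-Lipschitz and $\nabla z^*(x+y-p)=p$. Hence $|\nabla z^*(y)-x|\le(1+1/\lambda)|x-p|$. If $z$ is $M$-smooth, then $\nabla z(p)=x+y-p$ gives $|\nabla z(x)-y|\le(1+M)|x-p|$. □

### 7.3. Theorem 3.2

We first construct a substitute for $|\nabla k|^2$ that depends on $k$ in a Lipschitz way for the supremum norm. It comes from the Hopf–Lax semigroup, a familiar tool in transport inequalities (Bobkov et al., 2001). Define
$$Sk(w)=k(w)-\min_{u\in\mathbb R^d}\{k(u)+|u-w|^2\}.$$

**Lemma 7.1.** *If $\nabla k$ is $1$-Lipschitz, then $Sk\in C^1(\mathbb R^d)$ and, pointwise,*
$$\tfrac16|\nabla k|^2\le Sk\le\tfrac12|\nabla k|^2,\qquad|\nabla Sk|\le|\nabla k| .$$
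*For $z,z'\in\mathcal K$, we have $\|Sk_z-Sk_{z'}\|_{L^\infty(B_{R_0})}\le2\|e_z-e_{z'}\|_{L^\infty(B_{R_1})}$.*

*Proof.* Put $g=\nabla k(w)$. Since $|k(w+v)-k(w)-g\cdot v|\le|v|^2/2$, the value $Sk(w)$ lies between $\sup_v(-g\cdot v-\frac32|v|^2)=|g|^2/6$ and $\sup_v(-g\cdot v-\frac12|v|^2)=|g|^2/2$.

The minimized function is strongly convex. Its unique minimizer $u$ solves $2(w-u)=\nabla k(u)$ and is Lipschitz in $w$. From $2|w-u|\le|g|+|w-u|$ we get $|w-u|\le|g|$. By the envelope theorem, $\nabla Sk(w)=\nabla k(w)-\nabla k(u)$, which is continuous and has norm at most $|g|$.

For $k=k_z$ and $w\in B_{R_0}$, Proposition 2.2(a) gives $|g|\le2R_0+4\sqrt K$. The minimum may therefore be restricted to $B_{R_1}$, which proves the last claim. □

**Lifting the samples** By the gluing lemma, there is a measure $\Gamma$ on triples $(x,y,w)$ with $(x,y)$-marginal $\gamma$ and $w$-marginal $\rho$, such that $\delta=|x+y-w|$ satisfies $\langle\delta^2,\Gamma\rangle=W_2^2(m,\rho)$. Note that $\delta\le2R_0$.

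The probability measure $\Gamma/(|\mu|a(x))$ has $x$-marginal $\mu/|\mu|$. Enlarging the probability space, we regard the $X_i$ as the $x$-coordinates of an i.i.d. sample $(\xi_i)$ from it. Likewise, the $Y_i$ are the $y$-coordinates of an i.i.d. sample $(\xi_i')$ from $\Gamma/(|\nu|b(y))$. The random measures
$$\hat\Gamma_1=\frac{|\mu|}n\sum_ia(X_i)\delta_{\xi_i},\qquad\hat\Gamma_2=\frac{|\nu|}n\sum_ib(Y_i)\delta_{\xi_i'}$$
have bounded mass and expectation $\Gamma$. A function on $\mathbb R^d$ is integrated against them through the coordinate $w$. We write $r=r_n(\rho)$.

The next lemma is a chaining argument with two distances, as in Talagrand (2014).

**Lemma 7.2.** *Let $C'\subset C$ and $\tau>0$. Let $(f_z)_{z\in C'}$ be $C^1$ functions with $\|f_z\|_{1,\rho}\lesssim\tau$ such that, on $B_{R_0}$,*
$$|f_z|\lesssim1,\qquad|f_z-f_{z'}|\lesssim\|e_z-e_{z'}\|_{L^\infty(B_{R_1})}.$$
*Then, for $i=1,2$,*
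$$\mathbb E\sup_{z\in C'}|\langle f_z,\hat\Gamma_i-\Gamma\rangle|^3\lesssim(\tau\sqrt r+r)^3 .$$

*Proof.* Write $\|\cdot\|_\infty$ for the supremum norm on $B_{R_0}$. For each $j$, the family has a partition into at most $2^{2^j}$ sets of $\|\cdot\|_\infty$-diameter $\lesssim\varepsilon_j$. It has another into at most $2^{2^j}$ sets of $L^2(\rho)$-diameter $\lesssim\tau s_j$. If the infima in Definition 3.1 are not attained, this holds up to an arbitrarily small error, which is harmless since $r\ge1/n$.

Intersect all these partitions up to level $j$. This gives nested partitions with at most $2^{2^{j+2}}$ cells. The cells have diameter $\lesssim\varepsilon_j$ for $\|\cdot\|_\infty$ and $\lesssim\min(\tau s_j,\varepsilon_j)$ in $L^2(\rho)$. Choose a representative in each cell, let $\pi_jf$ be the one for the level-$j$ cell of $f$, and write
$$f=\pi_0f+\sum_{j=1}^{j_n}(\pi_jf-\pi_{j-1}f)+(f-\pi_{j_n}f).$$
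For a fixed function $g$, Bernstein's inequality gives, with probability at least $1-2e^{-v}$,
$$|\langle g,\hat\Gamma_i-\Gamma\rangle|\lesssim\|g\|_\rho\sqrt{v/n}+\|g\|_\infty\,v/n .$$
Let $t\ge1$. Apply this with $v=t2^{j+3}$ to each of the at most $2^{2^{j+2}}$ terms of level $j$, for $0\le j\le j_n$. The total failure probability is at most $2\sum_{j\ge0}e^{-t2^{j+2}}\le e^{-t}$. The remainder $f-\pi_{j_n}f$ contributes $\lesssim\varepsilon_{j_n}\lesssim\sqrt{2^{j_n}/n}\,\varepsilon_{j_n}$ deterministically.

Outside the failure event, the supremum is therefore at most a constant times
$$t\Big[\frac\tau{\sqrt n}+\frac1n+\sum_{j<j_n}\Big(\sqrt{\tfrac{2^j}n}\min(\tau s_j,\varepsilon_j)+\tfrac{2^j}n\varepsilon_j\Big)+\sqrt{\tfrac{2^{j_n}}n}\,\varepsilon_{j_n}\Big].$$
Let $\ell$ attain (1). For $j<\ell$, bound the minimum by $\tau s_j$. For $j\ge\ell$, bound it by $\varepsilon_j$ and use $2^j/n\le\sqrt{2^j/n}$. The bracket is then $\lesssim\tau\sqrt r+r$. Integrating the tail proves the lemma. □

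*Proof of Theorem 3.2.* For $z\in C$, write $k=k_z$, $h=z-z_0$ and $h^\circ=z^*-z_0^*$. In case (B), let $c_z$ be the $\rho$-mean of $k_z$, and replace $(k_z,h,h^\circ)$ by $(k_z-c_z,h-c_z,h^\circ+c_z)$. This corresponds to subtracting $c_z$ from $z$. It preserves $\hat J$, $Sk_z$ and Proposition 2.2(b), and it at most doubles the uniform bounds on $k_z$ and $k_z-k_{z'}$.

**Pointwise bounds** Put $g=\nabla k(w)$. Since $\nabla k$ is $1$-Lipschitz,
$$|k(x+y)-k(w)|\le|g|\delta+\delta^2/2,\qquad|\nabla k(x+y)-g|\le\delta .$$
In particular $\frac12|\nabla k(x+y)|^2\ge\frac12|g|^2-|g|\delta$. We combine this with Proposition 2.2(b) and $2|g|\delta\le\frac14|g|^2+4\delta^2$. For $\Gamma$-almost every triple, each of the two numbers $\Xi=h(x)-k(w)$ and $\Xi=h^\circ(y)+k(w)$ satisfies
$$\Xi\ge\tfrac14|g|^2-5\delta^2,\qquad|\Xi|\le A_0(|g|+\delta),\tag{4}$$
where $A_0=L+R+2R_0$. Since $a,b$ are bounded below, integrating gives
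$$\mathcal L(z)\lesssim\|k_z\|_{1,\rho}^2+W_2^2(m,\rho).\tag{5}$$

**A minorant of the empirical objective** In case (U), choose a constant $\kappa>0$ so small that $3\kappa A_0^2\le1/8$ and, on $B_R$ and for all $z\in\mathcal K$,
$$\psi(z-q)-\psi(z_0-q)\ge a\,(h+3\kappa h^2).$$
In case (B), take $\kappa=0$. Define
$$F_z=\tfrac14Sk_z+\kappa k_z^2 .$$
By (4), $k(w)^2\le3h(x)^2+3A_0^2(|g|^2+\delta^2)$. Using (4) again and Lemma 7.1,
$$h(x)+3\kappa h(x)^2\ge k(w)+\tfrac18|g|^2+\kappa k(w)^2-6\delta^2\ge k(w)+F_z(w)-6\delta^2 .$$
For the second marginal we use convexity of $\psi$ and $h^\circ(y)\ge-k(w)-5\delta^2$. Summing over both samples gives
$$\hat J(z)-\hat J(z_0)\ge\langle k_z+F_z,\hat\Gamma_1\rangle-\langle k_z,\hat\Gamma_2\rangle-V\ge\langle F_z,\rho\rangle-Z(z)-V,\tag{6}$$
where $V=6\langle\delta^2,\hat\Gamma_1+\hat\Gamma_2\rangle$ and
$$Z(z)=|\langle k_z+F_z,\hat\Gamma_1-\Gamma\rangle|+|\langle k_z,\hat\Gamma_2-\Gamma\rangle| .$$
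By Lemma 7.1, and the Poincaré inequality in case (B), there is a constant $c>0$ with
$$\langle F_z,\rho\rangle\ge\tfrac1{24}\|\nabla k_z\|_\rho^2+\kappa\|k_z\|_\rho^2\ge2c\|k_z\|_{1,\rho}^2 .\tag{7}$$

**Localization** On $B_{R_0}$, the functions $k_z$ and $\nabla k_z$ are uniformly bounded. Lemma 7.1 therefore gives, on that ball,
$$|F_z|+|\nabla F_z|\lesssim|k_z|+|\nabla k_z|,\qquad|F_z-F_{z'}|\lesssim\|e_z-e_{z'}\|_{L^\infty(B_{R_1})}.$$
For $i\ge0$, let $U_i$ be the supremum of $Z(z)$ over those $z\in C$ with $\|k_z\|_{1,\rho}\le2^i\sqrt r$, and let $U_i=0$ if there are none. Lemma 7.2, applied to $k_z$ and to $k_z+F_z$, yields $\mathbb EU_i^3\lesssim8^ir^3$. Set
$$\Omega_n=\sup_{z\in C}\big\{Z(z)-c\|k_z\|_{1,\rho}^2\big\}.$$
Split $C$ into dyadic shells and use $(U-v)_+\le U^3/v^2$ for $U\ge0$, $v>0$. This gives
$$\mathbb E\,\Omega_n\le\mathbb EU_0+\sum_{i\ge1}\mathbb E(U_i-c4^{i-1}r)_+\lesssim r+\sum_{i\ge1}\frac{8^ir^3}{16^ir^2}\lesssim r .$$

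**Final bound** Fix $\bar z\in C$. By (6), (7) and the definition of $\hat z$,
$$c\|k_{\hat z}\|_{1,\rho}^2\le\hat J(\bar z)-\hat J(z_0)+\eta+V+\Omega_n .$$
The right side has expectation at most $\mathcal E(\bar z)+\eta+12W_2^2(m,\rho)+O(r)$. Taking the infimum over $\bar z$ and using (5) proves (2).

**Polynomial rates** If $\alpha\ge2$, take $\ell=0$ in (1). This gives $n^{-1/\alpha}$ for $\alpha>2$ and $n^{-1/2}\log n$ for $\alpha=2$. If $D\le2$ or $(\alpha,D)=(2,4)$, take $\ell=j_n$ and sum the geometric series, using $\alpha\le D/2$.

It remains to treat $\alpha<2<D$. Put
$$N_n=n^{1/(1+2/\alpha-4/D)}\in[1,n]\tag{8}$$
and take $\ell=\lfloor\log_2N_n\rfloor$. Since $1-1/\alpha\le1-2/D$, the first two terms of (1) are $\lesssim N_n^{1-2/D}/n$. The third is $\lesssim N_n^{1/2-1/\alpha}/\sqrt n$. Both expressions equal $N_n^{2/D-2/\alpha}=n^{-\beta(\alpha,D)}$. □

### 7.4. Corollaries 3.3 and 3.4

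**Lemma 7.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be Lipschitz, let $b$ be bounded above and below by positive constants, and let $\rho=T_\#(b\nu)$. Then $s_j(\rho)\lesssim s_j(\nu)$, and a Poincaré inequality for $\nu$ implies one for $\rho$. The multiplicative constants depend only on $\operatorname{Lip}(T)$ and the bounds on $b$. Moreover, finite sums preserve the property of having Sobolev dimension at most $D$.*

*Proof.* Mollifications $T_t$ of $T$ are $\operatorname{Lip}(T)$-Lipschitz and converge uniformly to $T$. For $f\in C^1$, we get $f\circ T_t\to f\circ T$ uniformly on $B_R$ and
$$\limsup_{t\to0}\|\nabla(f\circ T_t)\|_\nu\lesssim\|\nabla f\|_\rho .$$
Thus $f\mapsto f\circ T$ sends the unit ball of $\|\cdot\|_{1,\rho}$ into the $L^2(\nu)$-closure of a $\|\cdot\|_{1,\nu}$-ball of bounded radius. Also $\|f\|_\rho\asymp\|f\circ T\|_\nu$. The entropy bound follows, and the Poincaré inequality passes to the limit.

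For a sum $\rho$ of $p$ measures $\rho_i$, intersecting $p$ covers gives $s_{j+p}(\rho)\le2\sqrt p\,\max_is_j(\rho_i)$. □

*Proof of Corollary 3.3.* Fix $\bar z\in C$ and take $\rho=(\mathrm{id}+\nabla\bar z^*)_\#(b\nu)$. This measure is supported in $B_{R+L}$ and has the mass of $\gamma$. The map is $(1+1/\lambda)$-Lipschitz, so Lemma 7.3 applies uniformly in $\bar z$. By Corollary 2.3,
$$W_2^2(m,\rho)\le\int|x-\nabla\bar z^*(y)|^2d\gamma\le(1+1/\lambda)^2\mathcal E(\bar z).$$
Apply Theorem 3.2 and take the infimum over $\bar z$. Corollary 2.3 bounds the error on the map by a multiple of $\mathcal L(\hat z)$. For smooth candidates, use $\rho=(\mathrm{id}+\nabla\bar z)_\#(a\mu)$ instead. □

*Proof of Corollary 3.4.* Since $\nu$ has a density, $m=(\mathrm{id}+\nabla z_0^*)_\#(b\nu)$. The restriction of this map to each of the domains has a Lipschitz extension to $\mathbb R^d$. By Lemma 7.3, $m$ has Sobolev dimension at most $d$. Take $\rho=m$ in Theorem 3.2. □

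### 7.5. Theorem 4.1

We begin with a single cell. The lemma moves mass across a shell of density $\theta$ by a distance of order $t/\theta$, while changing the density only by a factor $e^{O(t)}$.

**Lemma 7.4.** *For $\theta\in(0,1]$ there is a smooth radial function $p:\mathbb R^d\to[\theta,1]$, equal to $1$ outside $\{2<|y|<3\}$, with the following property. For $0<t\le c_0\theta$, there is a smooth function $u$ supported in $B_4$ such that:*

1. *$\frac12I\preceq\nabla^2(q+u)\preceq2I$, $|u|\lesssim t/\theta$, and $\nabla(q+u)$ maps $B_4$ onto itself;*
2. *$\nabla(q+u)_\#(p\,dy)$ has density $e^{O(t)}p$;*
3. *$\int|\nabla u|^2p\,dy\gtrsim t^2/\theta$.*

*All constants, including $c_0\in(0,1]$, depend only on $d$.*

*Proof.* Fix smooth functions $\chi,\zeta$ with values in $[0,1]$. Let $\chi$ be supported in $(2,3)$ and equal to $1$ on $[9/4,11/4]$. Let $\zeta$ be supported in $(1,4)$ and equal to $1$ on $[2,3]$. Define
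$$p(r)=\frac1{1+(\theta^{-1}-1)\chi(r)},\qquad\omega(r)=r^{d-1}p(r),\qquad v=\zeta/\omega .$$
Then $v\ge0$ is supported in $(1,4)$ and $|v|+|v'|\lesssim1/\theta$. Its flow $\Phi_t$ satisfies $0\le\Phi_t(r)-r\lesssim t/\theta$ and $|\log\Phi_t'|\lesssim t/\theta$. Set
$$u(y)=-\int_{|y|}^\infty(\Phi_t(r)-r)\,dr .$$
Then $\nabla(q+u)(y)=\Phi_t(|y|)\,y/|y|$. The eigenvalues of the Hessian are $\Phi_t'(r)$ and $\Phi_t(r)/r$, which proves item 1 for small $c_0$.

At radius $\Phi_t(r)$, the density of the pushforward relative to $p$ is $\omega(r)/[\omega(\Phi_t(r))\Phi_t'(r)]$. We have
$$\partial_t\log\big[\omega(\Phi_t)\Phi_t'\big]=\frac{(\omega v)'}\omega(\Phi_t)=\frac{\zeta'}\omega(\Phi_t).$$
This is bounded independently of $\theta$, because $p=1$ and $r\ge1$ wherever $\zeta'\ne0$. Item 2 follows.

For small $c_0$, trajectories starting in $[9/4,5/2]$ stay in $[9/4,11/4]$ up to time $t$. There $p=\theta$ and $v\ge3^{1-d}/\theta$. Thus $|\nabla u|\gtrsim t/\theta$ on a fixed annulus where $p=\theta$, which proves item 3. □

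*Proof of Theorem 4.1.* The minimax risk is nonincreasing in $n$, so it suffices to treat powers of two. Take $R=\sqrt d+1$.

**Parameters** Let $N$ be the $d$-th power of an even integer, and let $N'\le N/2$ be a positive integer. We choose them, together with $\theta$, as follows.

- If $\alpha<2$, take $N\asymp N_n$ from (8), $N'=N/2$ and $\theta=N^{2/D-2/d}$.
- If $\alpha\ge2$, take $N'=n$, $\theta=1$ and $N\asymp n^{d/(2\alpha)}$ with $N\ge2n$. This is possible because $\alpha\le d/2$.

For a small constant $c>0$, put
$$h=\tfrac1{10}N^{-1/d},\qquad t=c\sqrt{N'/n},\qquad\varepsilon=h^2t/\theta .$$
In the first case $t\asymp cN^{2/D-1/\alpha}$, so $t/\theta\asymp cN^{2/d-1/\alpha}\lesssim c$. In the second case $t/\theta=c$. Hence Lemma 7.4 applies for small $c$. In both cases $\theta\ge h^2$, and once $c$ is fixed,
$$\varepsilon\le t,\qquad\varepsilon\asymp(N')^{-1/\alpha},\qquad\varepsilon t\asymp\begin{cases}n^{-\beta(\alpha,D)}&\alpha<2,\\ n^{-1/\alpha}&\alpha\ge2.\end{cases}\tag{9}$$

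**Hypotheses** Divide $[0,1]^d$ into $N$ cubes of side $10h$, with centers $y_i$. Let $\tilde\nu$ have density $p((y-y_i)/h)$ on the $i$-th cube and density $1$ on the rest of $B_R$. Arrange the cubes in pairs, and divide the pairs into $N'$ groups whose sizes differ by at most one.

For $\sigma\in\{0,1\}^{N'}$, the bit of a group decides whether the first or the second cube of each of its pairs is *active*. Define $z_\sigma$ through its conjugate,
$$z_\sigma^*(y)=q(y)+\sum_{i\text{ active}}h^2u\big((y-y_i)/h\big),$$
and set
$$\mu_\sigma=\frac{(\nabla z_\sigma^*)_\#\tilde\nu}{\psi'(z_\sigma-q)},\qquad\nu_\sigma=\frac{\tilde\nu}{\psi'(z_\sigma^*-q)} .$$
Both $z_\sigma$ and $z_\sigma^*$ are $\frac12$-strongly convex, $2$-smooth and within $O(\varepsilon)$ of $q$ on $\mathbb R^d$. Hence $z_\sigma\in\mathcal K$ for a fixed $K$. The plan $(\nabla z_\sigma^*,\mathrm{id})_\#\tilde\nu$ shows that $z_\sigma$ is optimal for $(\mu_\sigma,\nu_\sigma)$. The densities are positive, continuous and uniformly bounded, and the masses are bounded above and below.

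For $x=\nabla z_\sigma^*(y)$, we have $(z_\sigma-q)(x)=-(z_\sigma^*-q)(y)-q(x-y)$. So $z_\sigma-q$ vanishes outside the active cubes and is the same function, up to translation, on each of them. Exactly $N/2$ cubes are active. Therefore the masses do not depend on $\sigma$ and carry no information about it.

**Entropy of the class** Let $C$ consist of $q$ and all the $z_\sigma$, for all powers of two $n$. By (9), the ball of radius $s$ around $q$ contains all these families except those with $N'\lesssim s^{-\alpha}$. Each family has $2^{N'}$ elements, and $N'$ grows geometrically up to constant factors. The logarithm of the covering number at radius $s$ is thus $\lesssim s^{-\alpha}$.

**Sobolev dimension** Since $\nu_\sigma\asymp\tilde\nu$, it suffices to consider $\tilde\nu$. If $\theta=1$, this is Lebesgue measure on $B_R$ and there is nothing to prove. Otherwise we use the standard extension argument for perforated domains (Cioranescu & Saint Jean Paulin, 1979).

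Let $f\in C^1$. On each annulus $\{3h<|y-y_i|<4h\}$, subtract the mean of $f$, extend inward by a fixed rescaled $H^1$ extension operator, and add the mean back. This defines $\tilde f\in H^1(B_R)$, equal to $f$ outside the balls $B(y_i,3h)$. The annuli are connected because $d\ge2$, and $\tilde\nu$ has density $1$ outside these balls. The Poincaré–Wirtinger inequality and scaling give
$$\|\nabla\tilde f\|_{L^2(B_R)}\lesssim\|\nabla f\|_{\tilde\nu},\qquad\|\tilde f\|_{H^1(B_R)}\lesssim\|f\|_{1,\tilde\nu}.$$
The difference $f-\tilde f$ belongs to $H_0^1$ of each ball, and the density of $\tilde\nu$ is at least $\theta$. Hence
$$\|f-\tilde f\|_{L^2(B_R)}\lesssim h\|\nabla(f-\tilde f)\|_{L^2(B_R)}\lesssim h\theta^{-1/2}\|\nabla f\|_{\tilde\nu}\lesssim N^{-1/D}\|\nabla f\|_{\tilde\nu}.$$
The density is also at most $1$. So these bounds, with the Poincaré inequality on $B_R$, give a uniform Poincaré inequality for $\tilde\nu$. They also give
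$$s_j(\tilde\nu)\lesssim2^{-j/d}+N^{-1/D}\lesssim2^{-j/D}\qquad\text{for }2^j\le N.$$
For $2^j>N$, we use $\|f\|_{H^1(B_R)}\le\theta^{-1/2}\|f\|_{1,\tilde\nu}$ to get
$$s_j(\tilde\nu)\lesssim N^{1/d-1/D}2^{-j/d}\le2^{-j/D}.$$
All the hypotheses therefore belong to $\mathcal P$ for a fixed $A$.

**Testing** Let $\sigma,\sigma'$ differ in one bit, and let $G$ be the union of the cubes of that group. The corresponding measures agree outside $G$, which has volume $\asymp1/N'$. On $G$ their density ratios are $e^{O(t+\varepsilon)}=e^{O(t)}$, by Lemma 7.4 and because $\log\psi'$ is locally Lipschitz. The squared Hellinger distance between the laws of the full data is thus $\lesssim nt^2/N'=c^2$. For small $c$, their total variation distance is at most $1/2$.

The restriction of $\nabla z_\sigma^*$ to $G$ depends only on this bit. By Lemma 7.4,
$$\int_G|\nabla z_\sigma^*-\nabla z_{\sigma'}^*|^2d\tilde\nu\gtrsim\frac N{N'}\,h^{d+2}\,\frac{t^2}\theta\asymp\frac{\varepsilon t}{N'} .$$
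For any estimator, the sum of its expected squared errors on $G$ under $\sigma$ and $\sigma'$ is at least half this separation times one minus the total variation distance. We average over $\sigma$ and sum over the $N'$ groups, as in Assouad's lemma (Tsybakov, 2009, Chapter 2). Since $\nu_\sigma\asymp\tilde\nu$, the minimax risk is $\gtrsim\varepsilon t$, and (9) concludes the proof. □

### 7.6. Theorem 5.1

*Proof.* Let $h=f-g$. For $y\in B_R$, put $x=\nabla g^*(y)$ and $G(y)=f(x)+f^*(y)-x\cdot y$. Since $g(x)+g^*(y)=x\cdot y$,
$$(f^*-g^*)(y)=G(y)-h(x).$$
Moreover $G(y)=\Delta_{f^*}(y,\nabla f(x))$ and $\nabla f(x)-y=\nabla h(x)$. The function $f^*$ is $1/M$-strongly convex and $1/\lambda$-smooth, so
$$\frac{|\nabla h(x)|^2}{2M}\le G(y)\le\frac{|\nabla h(x)|^2}{2\lambda}.\tag{10}$$
We have $|x|\le L$ and $|\nabla f(x)|\le L+ML$. Thus $G$ is uniformly bounded, and $G^2\lesssim G$.

The formula for $DJ$ gives
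$$\Delta_J(f,g)=\langle\Delta_\psi(f-q,g-q),\mu\rangle+\langle\Delta_\psi(f^*-q,g^*-q),\nu\rangle+\langle\psi'(g^*-q)G,\nu\rangle .$$
On $[-K-R^2/2,K]$, both $\psi'$ and $\psi''$ lie between positive constants. Using $G^2\lesssim G$ in the second comparison, we obtain
$$\Delta_J(f,g)\asymp\|h\|_\mu^2+\int\big[(G-h(x))^2+G\big]d\nu\asymp\|h\|_\mu^2+\int\big[h(x)^2+G\big]d\nu .$$
Together with (10), this proves (3).

By the Arzelà–Ascoli theorem, $C$ is compact for local $C^1$ convergence, so the iterates exist. Let $f\in C$ and $\vartheta=c_1/c_2$. Use the upper bound in (3), compare $f_{t+1}$ with $f_t+\vartheta(f-f_t)\in C$, and then use the lower bound:
$$J(f_{t+1})-J(f_t)\le\vartheta\Big[\langle f-f_t,DJ(f_t)\rangle+\tfrac{c_1}2\|f-f_t\|_{f_t}^2\Big]\le\vartheta\,\big(J(f)-J(f_t)\big).$$
Taking the infimum over $f$ and iterating gives the stated rate. □
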